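# One Completed Square Decides Modularity in Biologically Inspired Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the cheapest nonnegative code for a set of variables give each variable its own neurons? For linear autoencoders, Dorrell et al. (2025) answered this with a family of inequalities on the data. We give a short proof of their theorem from a single identity. After completing a square, the loss of any code is a constant, plus the slack in their inequality at each neuron, plus a sum of squares. Sufficiency can be read off, and necessity follows by evaluating the identity at one explicit code. The proof needs no pseudoinverse, no splitting of neurons, no derivatives and no convex reformulation. It also settles the boundary case, where the published statement needs a correction, and it carries over to linearly mixed sources.

## 1 Introduction

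Some neurons are easy to name: a grid cell reports where the animal is (Hafting et al., 2005). Others respond to several variables at once (Rigotti et al., 2013). One explanation of the difference is metabolic. Firing rates cannot be negative, spikes and synapses cost energy, and under these pressures independent variables are best kept in separate neurons (Whittington et al., 2023). Dorrell et al. (2025) showed that independence can be replaced by an exact condition on how the data are spread. Why should an optimisation over a whole network reduce to a condition on one neuron at a time?

In this work, we answer with an identity that splits the excess loss of a network into one term per neuron. Earlier proofs either analyse the weight and activity losses separately and then reconcile them (Dorrell et al., 2025), or lift the problem to a convex one over completely positive matrices (Dorrell et al., 2026). Ours treats the whole loss at once, in the original weights, and relies on no outside result. Appendix A compares the arguments and credits the ideas we borrow.

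## 2 Modularisation in Nonnegative, Energy-Efficient Autoencoders

### 2.1 Preliminaries

Fix a finite sample of source vectors $s^{[i]}\in\mathbb R^{d_s}$, a number of neurons $d_z>d_s$, and $\lambda>0$. With $\langle\cdot\rangle_i$ denoting the sample average, the problem is

$$
\begin{aligned}
\min_{W_{\rm in},\,b_{\rm in},\,W_{\rm out},\,b_{\rm out}}\quad&\big\langle\|z^{[i]}\|^2\big\rangle_i+\lambda\big(\|W_{\rm in}\|_F^2+\|W_{\rm out}\|_F^2\big)\\
\text{s.t.}\quad& z^{[i]}=W_{\rm in}s^{[i]}+b_{\rm in}\in\mathbb R^{d_z},\quad s^{[i]}=W_{\rm out}z^{[i]}+b_{\rm out},\quad z^{[i]}\ge0 .
\end{aligned}\tag{1}
$$

A *code* is a feasible point of (1). A vector is *mixed* if it has at least two nonzero entries, and a code is *modular* if no row of $W_{\rm in}$ is mixed.

Let $\bar s^{[i]}$ be the centred samples and $\Sigma=\langle\bar s^{[i]}\bar s^{[i]\top}\rangle_i$ their covariance. As in the original theorem, we choose the sign of each source so that $|\min_i\bar s_j^{[i]}|\le\max_i\bar s_j^{[i]}$. We discard constant sources, which play no role (Appendix B.1.4). For $w\in\mathbb R^{d_s}$, define

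$$
\beta(w)=-\min_i w^\top\bar s^{[i]}\ \ge 0,\qquad c(w)=w^\top\Sigma w+\beta(w)^2+\lambda\|w\|^2 .
$$

For a neuron with input weights $w$, these are the smallest bias that keeps it nonnegative and the resulting cost of its activity and input weights. Let $D$ be the positive diagonal matrix with $\lambda D_{jj}^2=c(e_j)$, and define the *gap*

$$
\Delta(w)=c(w)-\lambda\|Dw\|^2
=\Big(\min_i w^\top\bar s^{[i]}\Big)^2+\sum_{j\ne j'}w_jw_{j'}\Sigma_{jj'}-\sum_j\Big(w_j\min_i\bar s_j^{[i]}\Big)^2.\tag{2}
$$

This is the left side minus the right side of the inequality of Dorrell et al. (2025). By the sign convention,

$$
\Delta(te_j)=0\ \text{ for } t\ge0,\qquad \Delta(te_j)\ge0\ \text{ for } t<0.\tag{3}
$$

### 2.2 Intuition for the Completed Square

Take one source and one neuron, with input weight $u>0$ and output weight $v$. Reconstruction forces $uv=1$, so the loss is

$$\lambda D^2u^2+\lambda v^2=2\lambda D+\lambda(v-Du)^2 .$$

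The constraint has turned the cross term into a constant. The same happens with many sources and many neurons, except that each neuron also pays its gap. If no gap is negative, a modular code with vanishing squares cannot be beaten. If some gap is negative, a spare neuron with weights of size $\varepsilon$ saves an amount of order $\varepsilon^2$, while the squares grow only by order $\varepsilon^4$.

### 2.3 Precise Conditions for Modularising

The following is Theorem 2.1 of Dorrell et al. (2025), with its boundary case made exact. The proof is in Appendix B.

**Theorem 2.1.** *Problem (1) has a minimiser, and:*

**(a)** *If $\Delta(w)>0$ for every mixed $w$, then every minimiser is modular.*

**(b)** *If $\Delta(w)\ge0$ for every $w$, then some minimiser is modular. The optimal encoders are exactly the matrices with*

$$
W_{\rm in}^\top W_{\rm in}=D^{-1}\quad\text{and}\quad\Delta=0\text{ on every row of }W_{\rm in}.\tag{4}
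$$

**(c)** *If $\Delta(w)<0$ for some $w$, then no minimiser is modular.*

*In particular, a modular code is optimal if and only if $\Delta\ge0$ everywhere.*

The published statement asks for $\Delta(w)>0$ at all $w$. By (3), no dataset satisfies this literally, so strictness must be restricted to mixed $w$. Parts (a) and (c) are then the sufficiency and necessity claims argued in the original proof. They leave out the *tied* datasets, for which $\Delta\ge0$ with equality at some mixed $w$. Part (b) covers these.

### 2.4 Tied Datasets Can Go Either Way

Two examples show that "every minimiser is modular" is equivalent to neither the strict nor the weak inequality. In both, the sources are centred, uncorrelated and range over $[-6,6]$, so $\Delta(w)=\beta(w)^2-36\|w\|^2$. In both, the convex hull is a polygon circumscribed about the circle of radius $6$ centred at the origin. Hence $\Delta\ge0$, and its nonzero zeros are exactly the normals to the edges.

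**A tie that modularises.** Take the eight points $\pm(6,3),\pm(2,6),\pm(6,-6),\pm(2,3)$. Their hull is the hexagon $|s_1|\le6$, $|s_2|\le6$, $|3s_1+4s_2|\le30$. The mixed zeros of $\Delta$ are the nonzero multiples of $(3,4)$. Any such row would make the off-diagonal entry of $W_{\rm in}^\top W_{\rm in}$ positive, contradicting (4). So every minimiser is modular, although the strict inequality fails.

**A tie that can mix.** Take $\pm(6,3),\pm(2,6),\pm(-3,6),\pm(-6,2)$. The hull is the same hexagon cut by $|-4s_1+3s_2|\le30$. The data are invariant under a quarter turn, so $D=\delta I$ for some $\delta>0$. The rows $(3,4)/(5\sqrt\delta)$ and $(-4,3)/(5\sqrt\delta)$, padded with zero rows, satisfy (4). So a mixed minimiser exists, although the weak inequality holds.

## 3 Discussion

The gap of a neuron is exactly what its tuning adds to the loss, relative to the best modular code. The only other excess cost is a sum of squares, which is too small near that code to offset a negative gap. This is why the condition involves one neuron at a time, and why one spare neuron is enough to expose a violation.

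**Limitations & future work.** When some gap is negative, we construct a code that beats every modular one, but we do not identify the optimum. The argument also depends on quadratic penalties, so exact conditions for other activity norms would need a replacement for the square.

## A Related Works

**Modularity under biological constraints.** The model comes from Whittington et al. (2023), who treat independent sources. The condition (2) is due to Dorrell et al. (2025), and we eliminate the biases as these works do. The proof of Dorrell et al. (2025) then has three stages:

1. A pseudoinverse calculation minimises the weight loss at fixed column norms.
2. Each mixed neuron is compared with a group of modular neurons.
3. The two comparisons are combined, with an informal first-order perturbation for necessity.

Identity (6) below replaces the first two stages, and the exact formula (8) replaces the perturbation argument.

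**Convex reformulation.** Dorrell et al. (2026) extend the theorem to linearly mixed sources. They rewrite the problem in terms of the matrix of dot products between population responses, prove it convex for wide networks, and use convexity to obtain global optimality. Our matrix $D$ appears in their condition. Appendix B.2 derives their inequalities without that machinery.

**Matrix factorisation.** Completing a square between two factors is the standard step behind the variational formula for the nuclear norm (see Recht et al., 2010). Testing optimality by switching on an unused column goes back at least to Bach et al. (2008), and is developed by Haeffele and Vidal (2017). In their framework, $2\lambda D$ would be a dual certificate. We add the observation that this certificate can be written down directly here, and that it then proves both directions with none of the general theory.

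## B Linear Autoencoder Theory

### B.1 Proof of Theorem 2.1

We derive one identity, and read sufficiency and necessity from it. Samples confined to a hyperplane are treated last.

#### B.1.1 The Loss Is a Constant Plus Gaps Plus Squares

Let $u_n^\top$ be row $n$ of $W_{\rm in}$, and let $v_n$ be column $n$ of $W_{\rm out}$. Write the activity of neuron $n$ as $u_n^\top\bar s^{[i]}+b_n$. It is nonnegative exactly when $b_n\ge\beta(u_n)$, and its mean square is $u_n^\top\Sigma u_n+b_n^2$. Since $\beta\ge0$, the best choice is $b_n=\beta(u_n)$.

A suitable $b_{\rm out}$ exists exactly when $W_{\rm out}W_{\rm in}$ is the identity on $S=\operatorname{span}\{\bar s^{[i]}\}$. So (1) amounts to minimising

$$
L=\sum_n\big(c(u_n)+\lambda\|v_n\|^2\big)\quad\text{subject to}\quad\sum_nv_nu_n^\top=I\ \text{ on }S.\tag{5}
$$

A minimiser exists, because $L$ is continuous and coercive and the feasible set is closed and nonempty.

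Until B.1.4, suppose that $S=\mathbb R^{d_s}$. The constraint then gives $\sum_nv_n^\top Du_n=\operatorname{Tr}D$. Substituting $c(u)=\Delta(u)+\lambda\|Du\|^2$ and completing the square,

$$
\boxed{\,L=L_0+\sum_n\Delta(u_n)+\lambda\sum_n\|v_n-Du_n\|^2\,},\qquad L_0=2\lambda\operatorname{Tr}D.\tag{6}
$$

#### B.1.2 Sufficiency

Consider the modular code

$$
u_j=D_{jj}^{-1/2}e_j,\qquad v_j=D_{jj}^{1/2}e_j\qquad(j=1,\dots,d_s),\tag{7}
$$

with all other weights zero. It is feasible and every gap and square in (6) vanishes, so it has loss $L_0$.

If $\Delta\ge0$ everywhere, then (6) shows that $L_0$ is the minimum. It is attained exactly by the codes with $\Delta(u_n)=0$ and $v_n=Du_n$ for all $n$. When $v_n=Du_n$, the constraint reads $DW_{\rm in}^\top W_{\rm in}=I$. This proves (b).

If $\Delta>0$ on mixed vectors, then $\Delta\ge0$ everywhere by (3), and $\Delta(u_n)=0$ rules out mixed rows. This proves (a).

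#### B.1.3 Necessity

By (3) and (6), every modular code has $L\ge L_0$. Suppose that $\Delta(w)<0$. Since $d_z>d_s$, the code (7) leaves a neuron unused. Keep $u_1,\dots,u_{d_s}$ and set

$$
u_{d_s+1}=\varepsilon w,\qquad v_{d_s+1}=\varepsilon Dw,\qquad v_j=D_{jj}^{1/2}\big(e_j-\varepsilon^2w_jDw\big)\quad(j\le d_s),
$$

where $\varepsilon>0$. This is feasible, because

$$\sum_nv_nu_n^\top=(I-\varepsilon^2Dww^\top)+\varepsilon^2Dww^\top=I.$$

By (6), its loss is exactly

$$
L=L_0+\varepsilon^2\Delta(w)+\lambda\varepsilon^4\,(w^\top Dw)\,\|Dw\|^2,\tag{8}
$$

which is less than $L_0$ for small $\varepsilon$. This proves (c).

#### B.1.4 Degenerate Samples

If source $j$ is constant, $\Delta$ does not depend on $w_j$. Setting the $j$th entry of every $u_n$ and $v_n$ to zero preserves the activities and the constraint in (5), so these entries vanish at every minimiser. This justifies discarding constant sources.

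Now suppose that no source is constant but $S\ne\mathbb R^{d_s}$. Any nonzero $w\perp S$ has $c(w)=\lambda\|w\|^2$, while $c(e_j)>\lambda$ for every $j$. Thus $\Delta(w)<0$. Such a $w$ is mixed by (3), so only (c) needs proof.

At a minimiser every $u_n$ lies in $S$, since otherwise projecting it onto $S$ would shorten it without changing any activity. The $u_n$ also span $S$, because $W_{\rm in}$ is injective on $S$. If the minimiser were modular, $S$ would therefore be spanned by a proper subset of the coordinate vectors. Some source would then be constant, a contradiction. $\qquad\blacksquare$

### B.2 Extension to Linearly Mixed Sources

This section is not needed for Theorem 2.1. It shows that the same proof covers the setting of Dorrell et al. (2026).

**Theorem B.1.** *Let the autoencoder in (1) receive and reconstruct $As^{[i]}$, where $A$ has full column rank, $S=\mathbb R^{d_s}$ and $d_z>d_s$. Put $G=A^\top A$ and redefine*

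$$
c(w)=w^\top\Sigma w+\beta(w)^2+\lambda w^\top G^{-1}w,\qquad\lambda G_{jj}D_{jj}^2=c(e_j),\qquad\Delta(w)=c(w)-\lambda\|ADw\|^2 .
$$

*Then Theorem 2.1 holds with $W_{\rm in}A$ in place of $W_{\rm in}$, both in (4) and in the definition of modularity.*

*Proof.* Let $u_n^\top$ be row $n$ of $W_{\rm in}A$. The shortest input weight vector producing it is $AG^{-1}u_n$, with squared norm $u_n^\top G^{-1}u_n$. So we minimise $L$ as in (5), now subject to $\sum_nv_nu_n^\top=A$. Property (3) still holds, and completing the square gives

$$
L=2\lambda\operatorname{Tr}(GD)+\sum_n\Delta(u_n)+\lambda\sum_n\|v_n-ADu_n\|^2 .
$$

Repeat B.1.2 and B.1.3 with every readout vector multiplied by $A$. When $v_n=ADu_n$, the constraint is equivalent to $D\sum_nu_nu_n^\top=I$, because $A$ is injective. In (8), $\|Dw\|^2$ becomes $\|ADw\|^2$. $\qquad\blacksquare$

Here $\Delta(w)=\beta(w)^2-w^\top Fw$, where $F=\lambda DGD-\lambda G^{-1}-\Sigma$ is the matrix in their tight scattering condition.
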